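# The Minimal Control Time for the Wave Equation on a Tripod with Delta-Prime Vertex Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the infimum of the times of exact controllability for the wave equation on a tripod with delta-prime conditions, one boundary control and one control at the junction. For all edge lengths and all continuous real potentials, it equals the total length plus the distance from the length of the boundary-controlled edge to a closed countable set. An explicit Euclid-type algorithm produces this set from the other two lengths. If their ratio is irrational, the set has finite accumulation points. For almost every ratio it is homeomorphic to the ordinal $\omega^\omega$.

## 1. Introduction

Exact controllability of a network of strings is usually proved by steering the edges one after another. The resulting control time is twice the length of some path in the graph; see [DZ], [AZ], [AE] and the discussion in [ADJL, Section 7.1]. Avdonin, Edward and Leugering [AEL] carried this out for two graphs with delta-prime conditions, a ring with two attached edges and a tripod. For the tripod with lengths $l_1$ and $l_2\ge l_3$, they obtained the time $2\max(l_2,l_1+l_3)$. We ask how much time their two controls really need on the tripod.

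Known sharp results suggest a short answer. For one-dimensional hyperbolic systems controlled on all incoming characteristics at one end, the minimal exact control time is a maximum of finitely many sums of travel times; see [W], [CN], [HO1] and the survey [HO2]. For more general control operators, [CFMS] gives controllability criteria and an upper bound for the time. The arithmetic of the lengths is known to affect which states can be reached [DZ], [AS], but on the tripod all states can be reached, whatever the lengths.

We show that the arithmetic nevertheless governs the minimal time. We compute this time for all lengths. It is discontinuous in the lengths, and it can have infinitely many corners while $l_1$ ranges over a bounded interval. As $l_1\to\infty$, it is asymptotically half of the time in [AEL]. We know of no earlier example of a control time with this structure.

The proof reduces the problem to a two-interval version of the periodicity theorem of Fine and Wilf [FW]. Other versions, with three periods or with holes, appear in [CMR] and [KRRW]. We solve it by folding moves in the spirit of the Rips machine and of Rauzy induction for systems of isometries [GLP], [S]. The argument that our set is countable parallels the treatment of rationally dependent points of the Rauzy gasket in [DHS, Proposition 2.1]. Potentials are handled by the compactness–uniqueness method, as in [DO] and [HO1].

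## 2. Problem statement

The tripod $\Omega$ has edges $e_j=(0,l_j)$, $j=1,2,3$, joined at $x=0$. Let $q$ be real and continuous on each closed edge. The system of [AEL, Section 3.2] is

$$u_{tt}-u_{xx}+q(x)u=0,\qquad u(\cdot,0)=u_t(\cdot,0)=0,\tag{1}$$

$$u_1(l_1,t)=f_1(t),\qquad u_2(l_2,t)=u_3(l_3,t)=0,\tag{2}$$

$$\partial_xu_2(0,t)-\partial_xu_1(0,t)=f_2(t),\qquad \partial_xu_3(0,t)=\partial_xu_1(0,t),\qquad \sum_{j=1}^3u_j(0,t)=0.\tag{3}$$

Let $\mathcal H=L^2(\Omega)$, and let $\mathcal H_0^1$ consist of the edgewise $H^1$ functions with $\phi_j(l_j)=0$ and $\sum_j\phi_j(0)=0$. The system is *exactly controllable in time $T$* if $(u,u_t)(\cdot,T)$ ranges over all of $\mathcal H^1_0\times\mathcal H$ as $(f_1,f_2)$ ranges over $H_0^1(0,T)\times L^2(0,T)$. We denote the infimum of such times by $T_{\min}$, and put

$$a=l_2,\quad b=l_3,\quad L=l_1+a+b,\quad M=\max(a,b),\quad \mu=\min(a,b).$$

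For $c=(c_1,c_2)\in\mathbb Z^2$ write $\bar c=c_1a+c_2b$. If $a/b$ is rational, write $a=p\delta$ and $b=p'\delta$ with coprime positive integers $p,p'$, and put $\kappa=(p',-p)$. If $a/b$ is irrational, put $\delta=0$.

A *triple* $\sigma=(m,c,c')$ consists of three vectors that generate $\mathbb Z^2$, with $\bar m>0$ and $m+c+c'\equiv(1,1)\pmod 2$. We always write

$$d=\bar m,\qquad y=\bar c,\qquad y'=\bar c',$$

and call $d$ the length of $\sigma$. The triple is *reduced* if $y,y'\ge0$ and $y+y'\le d$. Any triple is reduced by two operations:

1. Replace $c$ by a vector $\pm c+2nm$, $n\in\mathbb Z$, so that $0\le y\le d$, and do the same for $c'$. If there are several choices, take any.
2. If now $y+y'>d$, replace $(c,c')$ by $(m-c,m-c')$.

To a reduced triple we attach a compact set $K(\sigma)\subset[0,d]$. Replace $[0,d]$ by the two intervals $[0,y']$ and $[d-y,d]$. Attach to them the *left child* $\sigma^-$ and the *right child* $\sigma^+$, which are the reductions of

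$$(c',c,m)\qquad\text{and}\qquad(c,m,c').$$

An interval of length zero is discarded and has no triple. Repeat on each remaining interval, identified by translation with one that starts at $0$. Then $K(\sigma)$ is the set of points that are never removed.

For irrational $a/b$ this is the whole construction, and it uses only the numbers $(d;y,y')$. For rational $a/b$ there are two further rules.

- **(R1)** If $d>\delta$ and $c=j\kappa$ with $jp$ odd, the right interval $\{d\}$ is kept. The same applies to $c'$ and the left interval $\{0\}$.
- **(R2)** The construction stops when $d=\delta$. Then $c=im+j\kappa$ with $i\in\{0,1\}$. Call $c$ *active* if $j$ is odd, or if $p$ is even and $j\neq0$, and likewise for $c'$. Keep the point $\delta$ if $c$ is active, the point $0$ if $c'$ is active, and nothing else.

Order the standard basis $\mathbf e,\mathbf f$ of $\mathbb Z^2$ so that $\bar{\mathbf e}=\mu$ and $\bar{\mathbf f}=M$. Let $\sigma_k$ be the reduction of $(\mathbf e,k\mathbf f,(k+1)\mathbf f)$, and define the closed sets

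$$\mathcal A=\bigcup_{k\ge0}\big(kM-K(\sigma_k)\big),\qquad \mathcal K=\{2\alpha+a-b:\alpha\in\mathcal A\}.$$

**Theorem 1.** *For all positive lengths and every $q$ as above,*

$$T_{\min}=l_1+l_2+l_3+\operatorname{dist}(l_1,\mathcal K).$$

The least element of $\mathcal K$ is $a-b$. The time of [AEL] can be written as $L+|l_1-(a-b)|$, so it accounts for this one element.

**Theorem 2.**

*a) Every element of $\mathcal K$ has the form $ia+jb$ with $i,j$ odd. In particular, $T_{\min}>L$ when the three lengths are rationally independent.*

*b) If $a>b$, then $T_{\min}=2\max(l_2,l_1+l_3)$ if and only if $l_1\le2(a-b)$. If $a=b$, then $T_{\min}=L+\operatorname{dist}(l_1,4b\mathbb Z)$.*

*c) If $a/b$ is irrational, then $T_{\min}\le L+|a-b|$, with equality for an unbounded set of values of $l_1$.*

Thus $T_{\min}=4$ when all three lengths equal $1$, while $T_{\min}\to3$ when $l_1=l_3=1$ and $l_2\to1$ through irrational values.

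**Theorem 3.** *If $a/b$ is irrational, then $2kM+a-b$ is an accumulation point of $\mathcal K$ for every $k\ge1$. For almost every $a/b$, the set $\mathcal K$ is homeomorphic to the ordinal $\omega^\omega$.*

**Example.** Let $a=\sqrt2$, $b=1$ and $\vartheta=\sqrt2-1$. The numbers of $\sigma_1$ are $(1;\vartheta,\vartheta^2)$. Its left child is a copy scaled by $\vartheta^2$, and its right child keeps only its two endpoints. Hence

$$K(\sigma_1)=\{0\}\cup\{\vartheta^{2n},\ (1-\vartheta)\vartheta^{2n}:n\ge0\}.$$

For $l_1=3$ this gives $T_{\min}=18\sqrt2-20\approx5.456$, whereas the time in [AEL] is $8$.

The main step toward Theorem 1 concerns the difference equation

$$\Pi w(t):=w(t+a+b)+w(t+a-b)-w(t-a+b)-w(t-a-b)=0.\tag{4}$$

Let $X=L^2_{\rm loc}(\mathbb R)$, and write $\|\cdot\|_I$ for the norm of $L^2(I)$. Call a bounded open interval $J$ *determining* if for each bounded interval $I$ there is $C$ such that $\|w\|_I\le C\|w\|_J$ for all even or odd solutions $w\in X$ of (4).

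**Theorem 4.** *Let $J$ be a bounded open interval with positive midpoint.*

*a) If $J$ is determining, then $J\supset(\alpha,\alpha+a+b)$ for some $\alpha\in\mathcal A$.*

*b) If $J\supset[\alpha,\alpha+a+b]$ for some $\alpha\in\mathcal A$, then $J$ is determining.*

We do not decide controllability at $T=T_{\min}$ itself, and we do not treat the ring of [AEL].

Section 3.1 relates observation of the tripod to (4). Section 3.2 develops the folding argument, and Section 3.3 deduces Theorem 4. Theorem 1 is proved in Section 3.4, and Theorems 2 and 3 in Section 3.5.

## 3. Proofs

The constants implied by $\lesssim$ never depend on the functions involved, nor on the group actions introduced below.

### 3.1. Free waves on the tripod

Let $q=0$ and $f_1=f_2=0$, and allow arbitrary initial data. A finite energy solution $\phi$ satisfies

$$\partial_x\phi_j=z_j(t-l_j+x)+z_j(t+l_j-x),\qquad \partial_t\phi_j=z_j(t-l_j+x)-z_j(t+l_j-x),$$

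where $2z_j=\partial_x\phi_j(l_j,\cdot)$. Put $V_j(t)=z_j(t-l_j)-z_j(t+l_j)$. The vertex conditions say that, for some function $g$,

$$z_j(t-l_j)+z_j(t+l_j)=g(t)\quad(j=1,2,3),\qquad V_1+V_2+V_3=0.\tag{5}$$

These equations express the three values $z_j(t+l_j)$ through the three values $z_j(t-l_j)$, and conversely. So (5) is solved step by step from arbitrary data $z_j\in L^2(-l_j,l_j)$. Finite energy solutions correspond to the hyperplane $\sum_j\int_{-l_j}^{l_j}z_j=0$.

We consider the following inequality for all solutions of (5):

$$\sum_j\|z_j\|_{(-l_j,l_j)}\lesssim\|z_1\|_{(-\tau,\tau)}+\|V_2\|_{(-\tau,\tau)}.\tag{6}$$

Put $J_\tau=(l_1+b-\tau,\ b+\tau)$. If $2\tau\le l_1$, this interval is empty and hence not determining.

**Lemma 1.** *If (6) holds, then $J_\tau$ is determining. The converse holds when $\tau\ge a$.*

*Proof.* Assume (6). Let $w$ be an even or odd solution of (4), and put $N=\|w\|_{J_\tau}$. The function $g(t)=w(t-b)+w(t+b)$ is $2a$-periodic. Set $\hat z_3=w$, $\hat z_2=\frac12g(\cdot+a)$, and

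$$\hat z_1(s)=\begin{cases}w(s+l_1+b),&s<-\tau,\\0,&|s|<\tau,\\w(s-l_1-b),&s>\tau.\end{cases}$$

For $|t|<\tau$ we have $\hat z_1(t\mp l_1)=w(t\pm b)$, except when $t\pm b\in\pm J_\tau$, in which case the left side is zero. So $\hat z$ satisfies (5) on $(-\tau,\tau)$ up to errors of norm $\lesssim N$. Both $\hat z_1$ and $\hat V_2$ vanish on that interval.

Let $z$ solve (5) with the same data as $\hat z$. Finitely many steps give $\|z_j-\hat z_j\|_{(-\tau-l_j,\tau+l_j)}\lesssim N$. Hence (6) bounds $w$ on $(-b,b)$, and $g$ on a period, by a multiple of $N$. The relation $w(t-b)+w(t+b)=g(t)$ then bounds $w$ on every bounded interval.

Conversely, let $z$ solve (5), put $w=z_3$, and let $N$ be the right side of (6). From $2z_j(t\mp l_j)=g(t)\pm V_j(t)$ we obtain

$$w(t\pm b)=z_1(t\mp l_1)\pm\tfrac12V_2(t),\qquad \Pi w(t)=-V_2(t+a)-V_2(t-a).\tag{7}$$

The first identity gives $\|w\|_{\pm J_\tau}\lesssim N$. Let $\tilde w$ be the solution of (4) that equals $w$ on $(-a-b,a+b)$. The second identity, used for $|t|<\tau-a$, gives $\|w-\tilde w\|_{(-\tau-b,\tau+b)}\lesssim N$.

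Applying the determining property to the even and odd parts of $\tilde w$, we get $\|w\|_{(-\tau-b,\tau+b)}\lesssim N$. This bounds $g$ on $(-\tau,\tau)$, and hence $z_2$ on $(-a,a)$. By (7), it also bounds $z_1$ on the intervals $(\pm l_1-\tau,\pm l_1+\tau)$. Since $2\tau>l_1$, these intervals and $(-\tau,\tau)$ cover $(-l_1,l_1)$. $\Box$

### 3.2. Partial reflections

Let $\Gamma$ be the group generated by the reflections $\rho_c:n\mapsto2c-n$ of $\mathbb Z^2$. It acts on $\mathbb R$ by $\rho_ct=2\bar c-t$. By an *action* we mean an action of $\Gamma$ on $X$ by affine maps such that, for some $\varepsilon=\pm1$,

$$(\rho_cF-\rho_cG)(t)=\varepsilon(-1)^{c_2}(F-G)(2\bar c-t).$$

The *linear actions* $\rho_cF(t)=\varepsilon(-1)^{c_2}F(2\bar c-t)$ are examples. Every action satisfies

$$|\gamma F-\gamma G|=|F-G|\circ\gamma^{-1}.\tag{8}$$

For $\bar c>0$, the group $D_c=\langle\rho_0,\rho_c\rangle$ permutes the *cells* $(n\bar c,(n+1)\bar c)$, $n\in\mathbb Z$, simply transitively. Thus an $L^2$ function on one cell has a unique $D_c$-fixed extension.

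Put $E_c(F;r)=\|F-\rho_cF\|_{(\bar c-r,\bar c+r)}$. Say that $F$ is *invariant up to $N$* if $\|F-\gamma F\|_I\le C_{\gamma,I}N$ for all $\gamma\in\Gamma$ and all bounded $I$. By (8), it suffices to check this on generators of $\Gamma$.

For a triple $\sigma$ and radii $r,r'\ge0$, call $(\sigma;r,r')$ *rigid* if, for every action, every $D_m$-fixed $F$ is invariant up to $E_c(F;r)+E_{c'}(F;r')$. The constants must be independent of $F$ and of the action.

Reduction does not affect rigidity. Operation 1 conjugates $\rho_c$ by an element of $D_m$, which leaves $E_c(F;r)$ unchanged. Operation 2 amounts to the substitutions $t\mapsto d-t$ and $\rho_n\mapsto\rho_{m-n}$, which carry actions to actions.

**Lemma 2.** *Let $F\in X$, let $G$ be $D_c$-fixed, and let $I_0=(n\bar c,(n+1)\bar c)$.*

*a) Suppose that $F=G$ on $I_0$, and that $J=(A,B)\supset I_0$ has its midpoint in the closure of $I_0$. Then*

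$$\|F-G\|_J\lesssim E_{nc}(F;n\bar c-A)+E_{(n+1)c}(F;B-(n+1)\bar c).$$

*b) Suppose that $F$ is invariant up to $N$ and $\|F-G\|_{I_0}\lesssim N$. Then $\|F-G\|_I\lesssim N$ for every bounded $I$, and $G$ is invariant up to $N$.*

*Proof.* For $\gamma\in D_c$, (8) gives

$$|F-G|\le|F-\gamma F|+|F-G|\circ\gamma^{-1}.$$

This proves b). For a), note that $\rho_{nc}$ maps the part of $J$ in the $i$-th cell to the left of $I_0$ into the part of $J$ in the $(i-1)$-th cell to the right. The reflection $\rho_{(n+1)c}$ does the same with left and right exchanged. Induction on $i$ finishes the proof. $\Box$

**Lemma 3.** *Let $d,y>0$, $r'\ge0$ and $R\ge\max(d,y,|y'|+r')$. Then $(m,c,c';R-y,r')$ is rigid if and only if $(c,m,c';R-d,r')$ is rigid.*

*Proof.* By symmetry, we may assume that the second system is rigid. Let $F$ be $D_m$-fixed, and put $N=E_c(F;R-y)+E_{c'}(F;r')$. Let $G$ be the $D_c$-fixed extension of $F|_{(0,y)}$.

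Since $\rho_0F=F$, Lemma 2a gives $\|F-G\|_{(-R,R)}\lesssim N$. The intervals $(2d-R,R)$ and $(y'-r',y'+r')$ lie in $(-R,R)$, so

$$E_m(G;R-d)+E_{c'}(G;r')\lesssim N.$$

Hence $G$ is invariant up to $N$. Lemma 2b, applied on the cell $(0,d)$ with the roles of $F$ and $G$ exchanged, gives the same for $F$. $\Box$

Lemma 3 and the next lemma also hold with $(c,r)$ and $(c',r')$ exchanged.

**Lemma 4.** *Let $\sigma$ be reduced.*

*a) If $r\ge d$, and either $r'\ge d$ or $m,c$ generate $\mathbb Z^2$, then $(\sigma;r,r')$ is rigid.*

*b) If $d>\delta$ and $\max(y+r,y'+r')<d$, it is not rigid.*

*c) Let $d>\delta$ and $y=0$. If (R1) applies to $c$ and $r\ge d$, it is rigid. If (R1) does not apply to $c$, then replacing $r$ by $\min(r,\delta)$ does not affect rigidity.*

*d) If $d=\delta$, it is rigid if and only if some active vector has radius at least $\delta$.*

*Proof.* a) The translation $\rho_m\rho_0$ fixes both $F$ and $\rho_cF$. So $|F-\rho_cF|$ is $2d$-periodic, and $E_c(F;d)$ bounds it on every bounded interval. The same holds for $c'$. In both cases we obtain the required estimate on a generating set of $\Gamma$.

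b) Take a linear action, and let $F$ be $D_m$-fixed and equal to $\mathbf 1_{(d-\eta,d)}$ on $(0,d)$. For small $\eta$, both $E_c(F;r)$ and $E_{c'}(F;r')$ vanish. Since $d>\delta$, there is $n\in\mathbb Z^2$ with $0<\bar n<d$. For small $\eta$, the function $|F|$ is not $2\bar n$-periodic, so $F$ is not $\Gamma$-fixed.

c) If $a/b$ is irrational, then $c=0$ and $E_c(F;r)=0$. Otherwise let $\zeta=\rho_\kappa\rho_0$. It acts by $\zeta F=(-1)^pF+\chi$ for some $\chi\in X$, and its conjugates are $\zeta^{\pm1}$. Put $Z=|F-\zeta F|$. Then

$$|F-\zeta^jF|=\begin{cases}|j|Z,&p\text{ even},\\ Z,&p\text{ odd},\ j\text{ odd},\\0,&p\text{ odd},\ j\text{ even}.\end{cases}\tag{9}$$

If $F$ is $D_m$-fixed, then $Z$ is even and $2d$-periodic by (8). Also $\rho_cF=\zeta^jF$ when $c=j\kappa$.

Suppose that $jp$ is odd. Then $F_0=(F+\zeta F)/2$ is the only fixed point of $\zeta$, so it is $\Gamma$-fixed. Since $|F-F_0|=Z/2$, the function $F$ is invariant up to $E_c(F;d)$.

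If $p$ is odd and $j$ is even, then $E_c(F;r)=0$. If $p$ is even, then $Z=|\chi|$ for every $F$, and (8) gives $Z\circ\gamma=Z$ for all $\gamma\in\Gamma$. Thus $Z$ is $2\delta$-periodic, and all radii $r\ge\delta$ give comparable values of $E_c(F;r)$.

d) Now $m,\kappa$ is a basis of $\mathbb Z^2$, and $\Gamma=\langle\zeta\rangle\rtimes D_m$. Rigidity therefore means that $\|Z\|_{(0,\delta)}\lesssim E_c(F;r)+E_{c'}(F;r')$. By (9), $|F-\rho_cF|$ is a positive multiple of $Z$ if $c$ is active, and is zero otherwise. This proves sufficiency.

For necessity, write $c=im+j\kappa$ and $c'=i'm+j'\kappa$. If $i\ne i'$, the parity condition on triples gives $(j+j')\kappa\equiv(1,1)\pmod2$. Then $p$ and $j+j'$ are odd, and only one vector is active. So the intervals of the active vectors are always centred at one endpoint of $[0,\delta]$.

It remains to produce a nonzero $Z$ whose restriction to $(0,\delta)$ is supported near the other endpoint. For odd $p$, use a linear action, for which $Z=2|F|$. For even $p$, let $D_m$ act linearly. Extend any $\chi\in L^2(0,\delta)$ so that $\rho_0\chi=\rho_m\chi=-\chi$, define $\zeta F=F+\chi$, and take $F=0$. $\Box$

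A *branch* is a sequence of triples in which each is a child of the preceding one.

**Lemma 5.** *Along an infinite branch the lengths tend to zero. In particular, there is no infinite branch when $a/b$ is rational.*

*Proof.* Suppose that the lengths decrease to $d_\infty>0$. Consider a step, say to the left child, with decrement $\Delta=d-y'<d_\infty$. Then $y\le\Delta$, and the child has the numbers $(y';y,y'-\Delta)$.

The right interval of this child has length $y<d_\infty$. So the branch goes left again, with the same decrement, and continues to do so forever. Hence $\Delta=0$, which gives $y=0$ and $y'=d$. Then $a\mathbb Z+b\mathbb Z=d\mathbb Z$, so $d=\delta$, and the construction has already stopped. $\Box$

**Proposition 6.** *Let $\sigma$ be reduced.*

*a) If $(\sigma;r,r')$ is rigid, then $r\ge s$ and $r'\ge d-s$ for some $s\in K(\sigma)$.*

*b) If $s\in K(\sigma)$ and $\eta>0$, then $(\sigma;s+\eta,d-s+\eta)$ is rigid.*

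*Proof.* a) If $d=\delta$, this is Lemma 4d. If (R1) applies to a vector whose radius is at least $d$, take for $s$ the endpoint kept by (R1).

In all other cases, Lemma 4c allows us to decrease the radii so that $r<d$ if $y=0$, and $r'<d$ if $y'=0$. By Lemma 4b,

$$R=\max(y+r,y'+r')\ge d.$$

If $R=y+r$, then $y>0$, and Lemma 3 shows that $(\sigma^+;r-(d-y),r')$ is rigid. Otherwise $y'>0$, and $(\sigma^-;r,r'-(d-y'))$ is rigid.

Now iterate. At a descendant with interval $[s_1,s_2]\subset[0,d]$, the two radii are nonnegative and at most $r-s_1$ and $r'-(d-s_2)$, respectively. If the iteration stops in one of the first two cases, it provides $s$. Otherwise, by Lemma 5, the intervals shrink to a point $s\in K(\sigma)$ with the required properties.

b) If $d=\delta$, or if $s$ is an endpoint kept by (R1) at this stage, use Lemma 4c,d. Otherwise $s$ comes from a child, say $s=d-y+s_1$ with $s_1\in K(\sigma^+)$. Then

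$$y+(s+\eta)\ge d+\eta\ge y'+(d-s+\eta).$$

Lemma 3 reduces the claim to the rigidity of $(\sigma^+;s_1+\eta,y-s_1+\eta)$, which has the same form. By Lemma 5, the iteration either stops or reaches a length less than $\eta$. In the latter case Lemma 4a applies. $\Box$

By Proposition 6a and Lemma 4a, every $K(\sigma)$ is nonempty. In $\sigma_0$ and all its descendants we have $c=0$, so $K(\sigma_0)=\{0\}$. Consequently $\min\mathcal A=0$.

### 3.3. Proof of Theorem 4

**Step 1.** We claim that the even or odd solutions of (4) are exactly the differences $w=G-F$ in which, for some action, $F$ is $D_{(1,0)}$-fixed and $G$ is $D_{(0,1)}$-fixed.

The group $\Gamma$ has generators $\rho_0$, $\theta_1=\rho_{(1,0)}\rho_0$ and $\theta_2=\rho_{(0,1)}\rho_0$. Its defining relations are $\rho_0^2=(\theta_i\rho_0)^2=1$ and $\theta_1\theta_2=\theta_2\theta_1$. In any action, the linear parts of $\theta_1$ and $\theta_2$ are

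$$S_1F=F(\cdot-2a),\qquad S_2F=-F(\cdot-2b).$$

Equation (4) says that $(1-S_1)(1-S_2)w=0$.

Given $F$ and $G$, the function $w=G-F$ has parity $\varepsilon$. Moreover, $(1-S_2)w=\theta_2F-F$ is fixed by $S_1$, so $w$ solves (4).

Conversely, given a solution $w$ of parity $\varepsilon$, define

$$\rho_0F=\varepsilon F(-\,\cdot),\qquad\theta_1F=S_1F,\qquad\theta_2F=w+S_2(F-w).$$

The relations hold, the commutation relation being exactly (4). In this action $0$ is $D_{(1,0)}$-fixed and $w$ is $D_{(0,1)}$-fixed. This proves the claim.

Renaming the functions if necessary, from now on $F$ is $D_{\mathbf e}$-fixed and $G$ is $D_{\mathbf f}$-fixed.

**Step 2.** Suppose that $J=(A,B)$ contains $I_0=(kM,(k+1)M)$ and has its midpoint in the closure of $I_0$. We claim that

$$J\text{ is determining}\iff(\sigma_k;\,kM-A,\,B-(k+1)M)\text{ is rigid}.\tag{10}$$

Put $N=E_{k\mathbf f}(F;kM-A)+E_{(k+1)\mathbf f}(F;B-(k+1)M)$. Both intervals occurring here lie in $J$, so $N\le4\|F-G\|_J$. If the system is rigid, Lemma 2b therefore shows that $J$ is determining.

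Conversely, let $J$ be determining. Given $F$, let $G$ be the $D_{\mathbf f}$-fixed extension of $F|_{I_0}$. By Lemma 2a, $\|F-G\|_J\lesssim N$. By Step 1, the same bound holds on every bounded interval. Since $D_{\mathbf e}$ and $D_{\mathbf f}$ generate $\Gamma$, the function $F$ is invariant up to $N$.

**Step 3.** A determining interval $J$ must contain a cell of $D_{\mathbf f}$. Otherwise its closure contains at most one multiple of $M$, so either the even or the odd multiples lie at positive distance from $J$. For a linear action, a nonzero $D_{\mathbf f}$-fixed function supported near those multiples solves (4) and vanishes on $J$.

An interval containing some cell also contains a cell whose closure contains its midpoint. That cell has index $k\ge0$, because the midpoint is positive. By (10) and Proposition 6a, there is $s\in K(\sigma_k)$ with

$$A\le kM-s,\qquad B\ge kM-s+a+b.$$

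This proves a).

For b), write $\alpha=kM-s$ with $s\in K(\sigma_k)$. For small $\eta>0$, the interval $(\alpha-\eta,\alpha+a+b+\eta)$ lies in $J$. It satisfies the hypotheses of Step 2, with radii $s+\eta$ and $\mu-s+\eta$. By Proposition 6b it is determining, and hence so is $J$. $\Box$

### 3.4. Proof of Theorem 1

**Step 1.** We show that $T_{\min}$ is the infimum of the numbers $2\tau$ for which (6) holds.

For a regular solution $\psi$ of the uncontrolled equation, Green's formula gives

$$\int_\Omega(u_t\psi-u\psi_t)\big|_{t=T}\,dx=-\int_0^T\big[f_1\,\partial_x\psi_1(l_1,t)+f_2\,\psi_2(0,t)\big]\,dt.$$

By duality, exact controllability in time $T$ means that

$$O_T\psi=\big(\partial_x\psi_1(l_1,\cdot),\ \psi_2(0,\cdot)\big)\in H^{-1}(0,T)\times L^2(0,T)$$

is bounded below on solutions with data in $\mathcal H\times(\mathcal H_0^1)'$. On finite energy solutions, define

$$O'_T\phi=\big(\partial_x\phi_1(l_1,\cdot),\ \partial_t\phi_2(0,\cdot)\big)\in L^2(0,T)^2.$$

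Call an operator *semi-Fredholm* if it has closed range and finite-dimensional kernel. This property is stable under compact perturbations.

For large $\nu$, the map $\phi\mapsto\psi=\phi_t+\nu\phi$ is an isomorphism between the two solution spaces, and

$$O_T\psi=\operatorname{diag}(\partial_t+\nu,\,1)\,O_T'\phi+(0,\nu\phi_2(0,\cdot)).$$

Here $\partial_t+\nu:L^2\to H^{-1}$ is Fredholm and the last term is compact. So $O_T$ is semi-Fredholm if and only if $O'_T$ is.

Next, the map $\phi\mapsto q\phi\in L^1(0,T;\mathcal H)$ is compact. The standard trace estimate for the inhomogeneous one-dimensional wave equation then shows that $O'_T$ changes by a compact operator when $q$ is replaced by $0$. For $q=0$ and $T=2\tau$, it is, up to a time shift, the restriction to a hyperplane of the map

$$O''_T:z\mapsto(2z_1,V_2)|_{(-\tau,\tau)}.$$

Hence $O_T$ and $O''_T$ are semi-Fredholm for the same values of $T$.

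Suppose that $O_T$ is semi-Fredholm, and let $T'>T$. The operators $O_t$, $T\le t\le T'$, are then semi-Fredholm, and their kernels decrease with $t$. So the kernel is constant on some subinterval. This common kernel is finite-dimensional and invariant under small forward time shifts. If nonzero, it contains, after complexification, a nonzero solution $e^{\lambda t}\varphi(x)$ with $\varphi_1'(l_1)=\varphi_2(0)=0$.

For such a solution $\varphi_1=0$. The vertex conditions then give zero Cauchy data at $0$ for $\varphi_2$ and $\varphi_3$, which is a contradiction. Thus $O_{T'}$ is bounded below.

The same argument applies to $O''_T$. An exponential solution of (5) with $z_1=V_2=0$ has $g=V_1=V_3=0$, and therefore vanishes. This completes Step 1.

**Step 2.** Let $\alpha\in\mathcal A$ and $\lambda=2\alpha+a-b$. The inclusion $J_\tau\supset(\alpha,\alpha+a+b)$ is equivalent to

$$2\tau\ge L+|l_1-\lambda|.$$

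If (6) holds, Lemma 1 and Theorem 4a give this inequality for some $\lambda\in\mathcal K$.

Conversely, suppose that the inequality is strict for some $\lambda\in\mathcal K$. Then $J_\tau$ is determining by Theorem 4b, and $\tau>\alpha+a\ge a$. By Lemma 1, (6) holds. $\Box$

### 3.5. Proofs of Theorems 2 and 3

For rational $a/b$, each $K(\sigma)$ lies in $\delta\mathbb Z=a\mathbb Z+b\mathbb Z$, which gives Theorem 2a in that case.

*Proof of Theorem 2b.* Let $a>b$. By Lemma 4a, $(\sigma_1;b,0)$ is rigid, so $b\in K(\sigma_1)$ by Proposition 6a. Thus the two smallest elements of $\mathcal K$ are $a-b$ and $3(a-b)$, and the claim follows from Theorem 1.

For $a=b$, rule (R2) gives $K(\sigma_k)=\{0\}$ for even $k$ and $K(\sigma_k)=\{b\}$ for odd $k$. So $\mathcal K=\{0,4b,8b,\dots\}$. $\Box$

From now on $a/b$ is irrational. For a reduced triple put

$$h_-=|\det(m,c')|,\qquad h_0=|\det(c,c')|,\qquad h_+=|\det(m,c)|,\qquad H=\max(h_-,h_+)\ge1.$$

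The pair $(h_-,h_+)$ becomes $(h_-,h_0)$ for the left child and $(h_0,h_+)$ for the right child. For $\sigma_k$ it equals $(k+1,k)$.

The parity condition excludes $c+c'=m$, so $y+y'<d$. Hence the identity

$$d\det(c,c')=y\det(m,c')-y'\det(m,c)\tag{11}$$

implies that $h_0<H$.

Consider the branch $(m_i,c_i,c_i')$, $i\ge0$, that starts at $\sigma$ and always goes left. Along it, $m_{i+1}=c'_i$, the lattice $\Lambda=\mathbb Zm_i+\mathbb Zc'_i$ is constant, and $c_i\equiv\pm c\pmod\Lambda$. If $h_-\neq0$, then $\Lambda$ has index $h_-$ and $c_i'$ never vanishes. The branch is then infinite, so $0\in K(\sigma)$. Similarly, $d\in K(\sigma)$ if $h_+\ne0$.

*Proof of Theorem 2a.* Write $K^{(n)}$ for the $n$-th derived set. We show by induction on $H$ that

$$K(\sigma)\subset a\mathbb Z+b\mathbb Z,\qquad K(\sigma)^{(H)}=\emptyset.\tag{12}$$

Every point of $K(\sigma)\setminus\{0,d\}$ belongs to a descendant reached by one or more steps in one direction, followed by one step in the other. Since $h_0<H$ at every stage, such a descendant has a strictly smaller value of $H$. In particular, none exists if $H=1$.

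The intervals of these descendants are disjoint, have endpoints in $a\mathbb Z+b\mathbb Z$, and can accumulate only at $0$ and $d$. This proves (12), and Theorem 2a follows. $\Box$

*Proof of Theorem 2c.* For a reduced triple, define

$$\Phi(\sigma)=\begin{cases}d-|y-y'|,&\det(m,c)\det(m,c')>0,\\ d-y-y',&\text{otherwise}.\end{cases}$$

If a triple, not necessarily reduced, has $\det(m,c)\det(m,c')\ge0$, then its reduction $\tilde\sigma$ satisfies

$$\Phi(\tilde\sigma)\le\operatorname{dist}(y-y',\ d+2d\mathbb Z).\tag{13}$$

Indeed, reduction replaces $c,c'$ by $\epsilon c+nm$ and $\epsilon'c'+n'm$, with signs $\epsilon,\epsilon'$ and $n\equiv n'\pmod2$. The right side of (13) equals $d-|\tilde y-\tilde y'|$ if $\epsilon=\epsilon'$. Otherwise it equals $d-\tilde y-\tilde y'=\Phi(\tilde\sigma)$. In particular, $\Phi(\sigma_k)\le M-\mu$.

We next show that $\Phi(\sigma^+)\le\Phi(\sigma)$; the left child is symmetric. If $\det(c,m)\det(c,c')\ge0$, then (13) gives

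$$\Phi(\sigma^+)\le d-y-y'\le\Phi(\sigma).$$

Otherwise, multiplying (11) by $\det(m,c)$ shows that $\det(m,c)\det(m,c')>0$. Applying (13) to $(c,m,-c')$ then gives

$$\Phi(\sigma^+)\le\min(y,\ d+y'-y)\le d-|y-y'|=\Phi(\sigma).$$

Let $s<s'$ bound a gap of $K(\sigma_k)$, and let $\sigma$ be the triple whose two children separate them. If $h_0\ne0$, the inner endpoints of both children survive, so $s'-s=d-y-y'\le\Phi(\sigma)$.

If $h_0=0$, then $c$ and $c'$ are positive multiples of a vector $n$ with $\mathbb Zc+\mathbb Zc'=\mathbb Zn$. The lengths on the leftward branch of $\sigma^+$ are multiples of $\bar n$. By Lemma 5, that branch ends at a triple whose third vector is zero, and whose length is therefore $\bar n\le\min(y,y')$. Its interval contains a point of $K(\sigma_k)$. The same holds for the rightward branch of $\sigma^-$. Hence

$$s'-s\le d-y-y'+2\min(y,y')=\Phi(\sigma).$$

So all gaps of $K(\sigma_k)$ have length at most $M-\mu$. For $k\ge1$, this set contains $0$ and $\mu$. It follows that all gaps of $\mathcal A$ have length at most $M-\mu$, and that $(kM,(k+1)M-\mu)$ is a gap for every $k\ge0$. Since $\min\mathcal K=a-b$, Theorem 1 gives the claim. $\Box$

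*Proof of Theorem 3.* If $h_-\ge2$, then $c\notin\Lambda$, so $c_i\ne0$ along the leftward branch. Every triple on that branch has a right child, and hence $0$ is an accumulation point of $K(\sigma)$. Applied to $\sigma_k$ with $k\ge1$, this proves the first assertion.

For the second assertion, assume that every image of $a/b$ under an invertible Möbius map with rational coefficients has a continued fraction containing every finite word infinitely often. This holds for almost every $a/b$, by ergodicity of the Gauss map. We claim that

$$h_-\ge2^{n+1}-1\ \Longrightarrow\ 0\in K(\sigma)^{(n)},\qquad h_+\ge2^{n+1}-1\ \Longrightarrow\ d\in K(\sigma)^{(n)}.\tag{14}$$

The case $n=0$ was proved above. Assume (14) for $n$, put $\nu=2^{n+1}-1$, and let $h=h_-\ge2\nu+1$.

The homomorphism $\pi=\det(\cdot,c):\Lambda\to\mathbb Z/h$ is onto, because $m,c,c'$ generate $\mathbb Z^2$. The $i$-th triple on the leftward branch has $h_+\equiv\pm\pi(m_i)\pmod h$.

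Put $\beta=\bar m_1/\bar m_0$, and associate the fraction $P/Q$ with a primitive vector $Qm_1-Pm_0$ of $\Lambda$. Consecutive vectors $m_i$ form bases of $\Lambda$, and $\bar m_i\to0$. So their fractions form a path in the Farey graph that starts at $\infty$ and converges to $\beta$.

Farey edges do not cross, so this path visits one of any two consecutive convergents of $\beta$. Thus, if $n_j\in\Lambda$ corresponds to the $j$-th convergent, one of $n_j,n_{j+1}$ has the form $\pm m_i$.

The pair $(\pi(n_j),\pi(n_{j+1}))$ generates $\mathbb Z/h$. It evolves under the matrices $\begin{pmatrix}0&1\\1&t\end{pmatrix}$, where $t$ runs through the partial quotients of $\beta$. Modulo $h$, all products of matrices of this form make up a finite group containing $SL_2(\mathbb Z/h)$. This group is transitive on generating pairs.

Choose a finite word whose initial segments represent every element of the group. It occurs infinitely often in the expansion of $\beta$, so the pair equals $(\nu,\nu+1)$ infinitely often. Since $h\ge2\nu+1$, infinitely many triples on the branch have $h_+\ge\nu$.

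By induction, their right endpoints belong to $K(\sigma)^{(n)}$. These endpoints are positive and tend to $0$, so $0\in K(\sigma)^{(n+1)}$. The argument for $h_+$ is symmetric, and (14) follows.

By (14), every $\mathcal K^{(n)}$ is unbounded. By (12), $\mathcal K$ is countable and $\bigcap_n\mathcal K^{(n)}=\emptyset$. So the $\omega$-th derived set of the one-point compactification of $\mathcal K$ consists of the added point alone. The Mazurkiewicz–Sierpiński theorem [MS] states that a countable compact metric space whose $\omega$-th derived set is one point is homeomorphic to $\omega^\omega+1$. Removing that point completes the proof. $\Box$
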